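# Long-time behavior of softmax gradient boosting: convergence for least squares and failure for cross-entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Given unlimited data, a vanishing learning rate and unlimited time, does gradient tree boosting reach the best risk that its trees can express? Dombry and Duchamps conjectured that it does for trees with softmax split selection and Newton leaf values. Their conjecture has one part for least squares and one for general convex losses, and we settle both. The first part is true. At every inverse temperature the boosting flow converges strongly in $L^2$, and its sample version is consistent over an explicit range of stopping times. The second part is false, already for cross-entropy. For every depth $d\ge2$ we construct a classification problem in which tree ensembles approach the Bayes risk and the flow exists for all time, yet its risk stays bounded away from the Bayes risk. A variant of the example explodes in finite time, which answers a second question of the same authors. Adding any positive constant to the Newton denominators restores convergence.

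## 1 Introduction

Gradient boosted trees are a standard method for prediction from tabular data. Each round grows a tree from the top down and adds a small multiple of it to the model. In the algorithms of Friedman (2001) and Chen and Guestrin (2016), the value in a leaf is a Newton step, that is, a sum of gradients divided by a sum of second derivatives. Classical consistency theory treats a different procedure, which searches a whole class of base learners and then chooses one scalar step.

Dombry and Duchamps (2024a,b) introduced a model that keeps both top-down growth and Newton leaf values. Each split is selected from random proposals by a softmax rule with inverse temperature $\beta$. As the learning rate vanishes and the sample grows, the algorithm converges to a deterministic flow $(F_t)$ along which the risk decreases. For least squares they proved that $F_t$ converges weakly to the best predictor in the closed span of the trees. They obtained strong convergence only for $\beta=0$, where the splits ignore the data. Weak convergence does not imply convergence of the risk, and they conjectured that the risk tends to its infimum for all $\beta$ and all their losses.

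In this paper we decide the conjecture. The flow is a gradient descent whose kernel changes over time for two reasons: the split probabilities move, and so do the Newton denominators. We show that the first effect is harmless and that the second can destroy convergence.

### 1.1 Our Contributions

- We prove an oracle inequality for the flow whenever its leaf denominators vary over time by at most a constant factor (Theorem 1). It needs no condition on the law of the features.
- For least squares this proves part (i) of the conjecture (Corollary 1). With $n$ observations, every stopping time $\tau_n\to\infty$ with $\tau_n=o(n/\log^2n)$ gives consistency (Corollary 2).
- We disprove part (ii) with the cross-entropy loss, for every depth $d\ge2$ and every $\beta\ge0$ (Theorem 2). We also show that this flow can explode in finite time (Theorem 3).
- A ridge term in the leaves removes both failures (Corollary 3).

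### 1.2 Related work

Breiman (2004) proved convergence for a population version of AdaBoost. Zhang and Yu (2005) and Bartlett and Traskin (2007) proved consistency under early stopping. These results concern exact or approximate greedy search with scalar steps. Zozoulenko et al. (2026) obtain global rates for a regularized form of Newton boosting under an edge condition on the weak learner. We assume no edge. Newton's method with a fixed step can diverge by overshooting, but our counterexample has infinitesimal steps and a monotone risk.

The closest work is Dombry and Duchamps (2024b), whose results are recalled in Section 3.1. A functional central limit theorem for the same model appears in Dombry and Duchamps (2026). To our knowledge the conjecture has remained open.

Two tools in our positive results are known. The first is to compare the current tree distribution with a fixed one through their density ratio. It appears in Dombry and Duchamps (2024a), and in kernel form in Ustimenko et al. (2023) and Sun and Raskutti (2024). The second is to track the error together with the length of the path, as in the analysis of greedy approximation by DeVore and Temlyakov (1996) and Temlyakov (2000).

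## 2 Notation and Preliminaries

Let $(X,Y)\sim P$ with $X\in[0,1]^p$. We write $P(A)$ for $P(X\in A)$ and $\|\cdot\|$ for the norm of $L^2(P_X)$. For a loss $L$, the risk is $R(F)=\mathbb E L(Y,F(X))$ and the Bayes risk is $R^*$. Our two main losses are

$$L(y,z)=\tfrac12(y-z)^2\qquad\text{and}\qquad L(y,z)=\log(1+e^z)-yz,\quad y\in\{0,1\}.$$

Put $\sigma(z)=1/(1+e^{-z})$ and $h=\sigma(1-\sigma)$. We write $x_\pm=\max(\pm x,0)$ and set $0/0=0$.

Let $L^2_d$ be the closed span in $L^2(P_X)$ of the functions that depend on at most $d$ coordinates, and let $\mathcal P_d$ be the orthogonal projection onto it. If $d\ge p$, this is the whole space.

### 2.1 Random partitions and tree mixtures

A *splitting scheme* $\xi$ of depth $d$ assigns a coordinate and a relative position in $(0,1)$ to each of the $2^d-1$ internal nodes of a binary tree. Starting from $[0,1]^p$, each node cuts its box at that relative position along that coordinate, with ties going left. Under the reference law $Q_0$, all these choices are independent and uniform.

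Let $\pi$ be the product of $Q_0$ with counting measure on the $2^d$ leaves. We write $A$ both for a pair (scheme, leaf) and for the corresponding box. Thus $\int 1_A(x)\,d\pi=1$ for every $x$. A *tree mixture* is a function $\int b(A)1_A\,d\pi$ with $b$ bounded and measurable. The tree mixtures form a linear space $\mathcal M$ that contains the constants.

**Lemma 1.** *The closure of $\mathcal M$ in $L^2(P_X)$ is $L^2_d$.*

## 3 Algorithm: Softmax splits plus Newton leaves

Fix a depth $d\ge1$, a number of proposals $K\ge1$ and $\beta\in[0,\infty)$. For the current predictor $F_t$, define

$$g_t(x)=\mathbb E[\partial_zL(Y,F_t(x))\mid X=x],\qquad G_t(A)=\mathbb E[g_t(X)1_A(X)],$$

$$H_t(A)=\mathbb E[\partial_z^2L(Y,F_t(X))1_A(X)].$$

**Softmax splits.** At each node, draw $K$ independent uniform proposals for the coordinate and the relative position. A proposal with children $A_0,A_1$ has score $\sum_{i}G_t(A_i)^2/P(A_i)$. Select one with probability proportional to $\exp(\beta\cdot\text{score})$. Let $Q_t$ be the resulting law of the scheme.

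**Newton leaves.** A leaf $A$ receives the value $-G_t(A)/H_t(A)$. The boosting flow starts at the best constant $F_0$ and solves

$$F_t'=-\,\mathbb E_{\xi\sim Q_t}\sum_{A\text{ leaf of }\xi}\frac{G_t(A)}{H_t(A)}\,1_A. \tag{1}$$

Replacing $P$ by the empirical law $P_n$ gives the sample flow $\widehat F_t$.

### 3.1 The conjecture

For least squares we assume, as Dombry and Duchamps (2024b) do, that $\mathbb EY^2<\infty$ and $\sup_x\mathbb E[|Y|^{a}\mid X=x]<\infty$ for some $a>1$. For cross-entropy, $P$ is arbitrary.

We use the following facts from their paper. Equation (1) has a unique maximal solution on an interval $[0,t_{\max})$. It is continuously differentiable in the supremum norm, and $t_{\max}=\infty$ for least squares. The solution stays in $\mathbb W^\infty\cap L^2_d$, where $\mathbb W^\infty$ is a Banach space of bounded functions containing $\mathcal M$. By the usual continuation argument, $t_{\max}$ can be finite only if the leaf values become unbounded.

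**Conjecture** (Dombry and Duchamps, 2024b).

(i) *For least squares and $\beta>0$, $F_t\to\mathcal P_dF^*$ in $L^2(P_X)$, where $F^*(x)=\mathbb E[Y\mid X=x]$.*

(ii) *For their general class of losses, which includes cross-entropy, and for $\beta\ge0$,*
$$R(F_t)\to\inf\{R(F):F\in\mathbb W^\infty\cap L^2_d\}.$$

They also leave open whether $t_{\max}$ can be finite for cross-entropy.

## 4 Theoretical guarantees

### 4.1 Kernel form and dissipation

**Lemma 2.** *The density $w_t=dQ_t/dQ_0$ satisfies $|\log w_t|\le2^d\beta\|g_t\|^2$. Here $\|g_t\|^2$ may be replaced by any upper bound on the scores. Moreover,*

$$F_t=F_0+\int c_t(A)1_A\,d\pi,\qquad c_0=0,\qquad c_t'=-w_t\frac{G_t}{H_t},$$

$$-\frac{d}{dt}R(F_t)=\mathcal E_t:=\int w_t\frac{G_t^2}{H_t}\,d\pi. \tag{2}$$

Thus (1) is gradient descent with the kernel $\int w_t1_A(x)1_A(x')H_t(A)^{-1}d\pi$. The lemma remains true if $H_t$ is replaced in (1) by another positive denominator. We allow such replacements in the next subsection.

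### 4.2 General bound

**Assumption 4.1.** The loss satisfies $L\ge0$ and $0\le\partial_z^2L\le1$. The flow exists for all time, with leaf values bounded on bounded time intervals.

**Assumption 4.2.** There are $\mu\in(0,1]$ and a bounded function $m(A)\ge0$, positive whenever $P(A)>0$, such that $\mu\,m(A)\le H_t(A)\le m(A)$ for all $t$ and $A$.

Write $\|b\|_m^2=\int mb^2\,d\pi$.

**Theorem 1 (Oracle inequality).** *Under Assumptions 4.1 and 4.2, fix $r\ge R(F_0)$ and put*

$$W=\exp(2^{d+1}\beta r),\qquad\theta=\frac{\sqrt\mu}{\sqrt\mu+2W}.$$

*For every tree mixture $f=F_0+\int b1_A\,d\pi$ and every $t>0$,*

$$R(F_t)\le R(f)+r^{1-\theta}\left(\frac{W\|b\|_m^2}{t}\right)^{\theta}.$$

*Consequently $R(F_t)\to\inf_{L^2_d}R$.*

### 4.3 Least squares

For least squares $H_t(A)=P(A)$, so Assumption 4.2 holds with $m(A)=P(A)$ and $\mu=1$.

**Corollary 1 (Part (i) is true).** *For all $d$, $K$ and $\beta$, we have $\|F_t-\mathcal P_dF^*\|\to0$. If $\mathcal P_dF^*=F_0+\int b1_A\,d\pi$ is a tree mixture, then*

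$$\|F_t-\mathcal P_dF^*\|^2\le C\|b\|_m^2/t,$$

*where $C$ depends only on $d$, $\beta$ and $R(F_0)$.*

**Corollary 2 (Early stopping).** *Suppose $|Y|\le1$. Let $\tau_n\to\infty$ with $\tau_n\log^2n/n\to0$, and let $\widetilde F_n$ be $\widehat F_{\tau_n}$ clipped to $[-1,1]$. Then*

$$R(\widetilde F_n)\le\inf_{L^2_d}R+o_P(1).$$

*In particular, if $d\ge p$, then $\|\widetilde F_n-F^*\|\to0$ in probability for every such $P$.*

### 4.4 Cross-entropy

For cross-entropy, $H_t(A)=\mathbb E[h(F_t(X))1_A(X)]$ is exponentially small when $|F_t|$ is large on $A$. Assumption 4.2 can then fail, and so can convergence.

**Theorem 2 (Part (ii) is false).** *Let $d\ge2$, $K\ge1$, $\beta\ge0$ and $p=d+98$. There is a law $P$ on $[0,1]^p\times\{0,1\}$ for which the cross-entropy flow has $t_{\max}=\infty$ and*

$$\lim_{t\to\infty}R(F_t)>R^*=\inf_{f\in\mathcal M}R(f).$$

**Theorem 3 (Explosion).** *For the same $d,K,\beta,p$, there is a law for which the cross-entropy flow has $t_{\max}<\infty$.*

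The example for Theorem 2 has infinitely many levels of points, with alternating labels. Correcting one level pushes the next level 50 times further in the wrong direction. The next level has almost $1/50$ of the mass, so almost all the loss is passed on. Small Newton denominators make each transfer fast, while reversing a transfer is slow. A fixed amount of loss therefore moves through the levels forever.

**Corollary 3 (Damping restores convergence).** *For cross-entropy, replace $H_t(A)$ in (1) by $H_t(A)+\lambda$ for any $\lambda>0$, or by $P(A)$. Then for every $P$ the flow exists for all time and $R(F_t)\to\inf_{L^2_d}R$.*

## 5 Proofs

This section contains the main arguments. Lemmas 1–5 are proved in the appendices.

### 5.1 General bound

#### 5.1.1 Proof of Theorem 1

A nonnegative function with second derivative at most one satisfies $(\partial_zL)^2\le2L$. Hence $\|g_t\|^2\le2R(F_t)\le2r$, and Lemma 2 gives $W^{-1}\le w_t\le W$. By Assumption 4.2,

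$$\|c_t'\|_m^2\le\frac W\mu\,\mathcal E_t,\qquad\int\frac{G_t^2}{m}\,d\pi\le W\mathcal E_t. \tag{3}$$

Put $e(t)=R(F_t)-R(f)$ and $B=\|b\|_m$. We may assume that $B>0$ and that $e>0$ up to the time considered. Define

$$\ell(t)=B+\sqrt{W/\mu}\int_0^t\sqrt{\mathcal E_v}\,dv.$$

Then $\|c_t-b\|_m\le\ell(t)$. Convexity and Cauchy–Schwarz give

$$e(t)\le\langle g_t,F_t-f\rangle=\int(c_t-b)G_t\,d\pi\le\ell(t)\sqrt{W\mathcal E_t}. \tag{4}$$

With $\chi=\sqrt\mu/W$, it follows that

$$-\frac{e'}{e}=\frac{\mathcal E_t}{e}\ge\frac{\sqrt{\mathcal E_t}}{\sqrt W\,\ell}=\chi\frac{\ell'}{\ell}.$$

So $e\ell^\chi$ is nonincreasing. For $x=e/e(0)$ this says $\ell\le Bx^{-1/\chi}$. Substituting in (4) yields

$$x'\le-\frac{e(0)}{WB^2}\,x^{2+2/\chi}.$$

Since $1+2/\chi=1/\theta$, integration gives $x^{-1/\theta}\ge e(0)t/(WB^2)$. The inequality follows because $e(0)\le r$.

The risk is continuous on $L^2(P_X)$ because $\partial_zL$ is Lipschitz in $z$. As $F_t\in\mathcal M$, Lemma 1 gives the limit. ∎

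#### 5.1.2 Proof of Corollary 3

The modified leaf values are bounded by $1/\lambda$ and by $1$, respectively. They and the scores are Lipschitz in $F$ for the supremum norm, uniformly over leaves. The vector field is therefore bounded and Lipschitz, and the flow is global.

Assumption 4.2 holds with $m=\lambda+1/4$ and $\mu=\lambda/m$ in the first case, and with $m(A)=P(A)$ and $\mu=1$ in the second. Apply Theorem 1. ∎

### 5.2 Least squares

#### 5.2.1 Proof of Corollary 1

Since $F_t\in L^2_d$,

$$e(t):=R(F_t)-\inf_{L^2_d}R=\tfrac12\|F_t-\mathcal P_dF^*\|^2.$$

This tends to zero by Theorem 1.

For the rate, take $r=R(F_0)$. Every box $A$ in the tree has $G_t(A)=\langle F_t-\mathcal P_dF^*,1_A\rangle$, so all scores are at most $2e(t)$. Lemma 2 gives $|w_t-1|\le2^{d+1}\beta We(t)$.

Put $y=\|c_t-b\|_m$. By (3),

$$2e=\int(c_t-b)G_t\,d\pi\le y\sqrt{W\mathcal E_t}.$$

Therefore

$$\tfrac12(y^2)'=-\int(c_t-b)w_tG_t\,d\pi\le-2e+2^{d+1}\beta We\,y\sqrt{W\mathcal E_t}\le2^d\beta W^2y^2\mathcal E_t.$$

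Since $\int_0^\infty\mathcal E_t\,dt\le r$, Gronwall's inequality gives $y^2\le\|b\|_m^2\exp(2^{d+1}\beta W^2r)$. Finally, $(1/e)'=\mathcal E_t/e^2\ge4/(Wy^2)$ while $e>0$. Integrating proves the rate. ∎

#### 5.2.2 Proof of Corollary 2

Let $R_n$ be the empirical risk. Apply Theorem 1 to $P_n$ with $r=1/2$. Because $\int P_n(A)\,d\pi=1$, the norm $\|b\|_m$ of a fixed $f\in\mathcal M$ is bounded uniformly in the sample. The law of large numbers and Lemma 1 then give

$$R_n(\widehat F_{\tau_n})\le\inf_{L^2_d}R+o_P(1). \tag{5}$$

By (3), the coefficient function $c$ of $\widehat F_{\tau_n}$ satisfies $\int P_n(A)c^2\,d\pi\le W\tau_n$. It vanishes on leaves that contain no observation.

With probability tending to one, $P(A)\le2P_n(A)+C\log n/n$ for all boxes. This is the relative deviation inequality for VC classes (Boucheron et al., 2005). On that event,

$$\int(P+P_n)(A)\,c^2\,d\pi\le C'\tau_n\log n.$$

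Now use Maurey's sampling argument. Draw $N$ schemes from $Q_0$ and average the trees with leaf values $\widehat F_0+c$. Some realization $\overline F$ has squared distance at most $C'\tau_n\log n/N$ from $\widehat F_{\tau_n}$ in $L^2(P+P_n)$. Choose $N$ with $\tau_n\log n=o(N)$ and $N=o(n/\log n)$.

On $n$ points, $N$ trees have at most $(p(n+1))^{2^dN}$ partition patterns. Each pattern spans a linear space of dimension at most $2^dN$. The clipped sums of $N$ trees thus have empirical metric entropy $O(N\log n)=o(n)$ at each fixed scale, and their squared losses obey a uniform law of large numbers (Györfi et al., 2002, Chapter 9).

Clipping is 1-Lipschitz and does not increase the loss. Hence

$$R(\widetilde F_n)\le R(\operatorname{clip}\overline F)+o_P(1)\le R_n(\operatorname{clip}\overline F)+o_P(1)\le R_n(\widehat F_{\tau_n})+o_P(1).$$

Combine this with (5). ∎

### 5.3 Cross-entropy

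#### 5.3.1 The distribution

Put $q=50$. There are $2q$ *chain coordinates*, indexed by $\{0,1\}\times\{1,\dots,q\}$, and $d-2$ *key coordinates*. Write $j(k,i)=(k\bmod2,\,i)$. For a small $s\le1/16$ depending only on $d$, let

$$\gamma_0=s,\qquad\gamma_k=s^2k^{-7}\quad(k\ge1),\qquad x_k=\tfrac12+3\sum_{l\ge k}\gamma_l.$$

The law of $X$ is supported on four kinds of atoms. In the first two, all keys equal $1$ and unspecified chain coordinates equal $0$.

- **Chain points** $e_{k,i}$ of level $k\ge0$, for $1\le i\le q$. Coordinate $j(k,i)$ equals $x_k$. If $k\ge1$, all $q$ coordinates $j(k-1,\cdot)$ equal $x_{k-1}$.
- **Separators** of level $k$. For each $i$ and each sign, coordinate $j(k,i)$ equals $x_k\pm\gamma_k$.
- **Twins** of level $k$. Take $e_{k,i}$ and change exactly one key to $x_k$.
- **Anchors.** These are all the points of $\{0,\frac12,1\}^p$.

Separators and twins are called *guards*. Each of the values $x_k$ and $x_k\pm\gamma_k$ is at distance at least $\gamma_k$ from every other coordinate value in use.

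At anchors and guards, $Y$ is a fair coin. At $e_{k,i}$ the label is deterministic, with $2Y-1=y_k:=(-1)^k$.

Fix $\nu\in(0,1/2]$ with $2^d\beta\nu\le1/10$. The anchors share mass $(1-\nu)/2$ equally. The guards share mass $(1-\nu)/2$, each guard of level $k$ having mass proportional to $(k+1)^{-2}$. The chain points have total mass $\nu$. Each point of level $k$ has mass $\varphi_k$, where

$$q\varphi_{k+1}=\rho_k\varphi_k.$$

The ratios $\rho_k\in(0,1)$ will be chosen below.

Since $R(F_0)\le R(0)=\log2$ and $R^*=(1-\nu)\log2$, equation (2) gives

$$\int_0^{t_{\max}}\mathcal E_t\,dt\le1. \tag{6}$$

Pinsker's inequality gives $\|g_t\|^2\le(R(F_t)-R^*)/2\le\nu$. Hence $|\log w_t|\le1/10$.

Permuting the index $i$ in both families of chain coordinates preserves $P$ and the algorithm. By uniqueness it preserves $F_t$. In particular, $F_t(e_{k,i})$ does not depend on $i$.

The *trace* of a leaf is the set of atoms it contains. A *link* is a set

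$$S_{k,i}=\{e_{k,i}\}\cup\{e_{k+1,1},\dots,e_{k+1,q}\}.$$

Let $a_k(t)$ be the probability under $Q_t$ that some leaf has trace $S_{k,i}$. It also does not depend on $i$.

**Lemma 3 (Geometry).** *If $s$ is small enough, the following hold.*

(a) *A leaf containing $e_{k,i}$ has a link as its trace, or contains an anchor, or contains a guard of level at most $k+1$.*

(b) *We have $\alpha_k\le a_k(t)\le2\alpha_k$, where $\alpha_k=\kappa\gamma_k^2$ and $\kappa>0$ depends only on $d$.*

(c) *For each guard of level $k$, there is a set of leaves of $\pi$-measure at least $p^{-d}\gamma_k^2$ whose traces contain that guard and otherwise only symmetric copies of it.*

(d) $\inf_{\mathcal M}R=R^*$.

Note that $\alpha_k\le1$, that $\alpha_k$ decreases to zero, and that $\alpha_1\le\alpha_0/256$.

#### 5.3.2 Reduction to a chain of scalar equations

Let $z_k=-y_kF_t(e_{k,1})$. A chain point of level $k$ has loss $\log(1+e^{z_k})$. A leaf with trace $S_{k,i}$ has value $y_kV_k$, where

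$$V_k=\frac{\sigma(z_k)-\rho_k\sigma(z_{k+1})}{h(z_k)+\rho_kh(z_{k+1})}.$$

Define $u_k(0)=0$ and $u_k'=a_kV_k$, and put $u_{-1}=0$. The point $e_{k,1}$ belongs to one link of level $k$ and, if $k\ge1$, to $q$ links of level $k-1$. Hence

$$z_k=qu_{k-1}-u_k+\delta_k, \tag{7}$$

where $\delta_k$ collects $F_0$ and the contributions of all leaves whose trace is not a link. Set

$$\Delta_k(t)=|\delta_k(0)|+\int_0^t|\delta_k'|.$$

**Lemma 4 (The other leaves move slowly).** *For $t<t_{\max}$,*

$$\Delta_k(t)\le C(k+1)^{10}\sqrt{1+t}.$$

*The constant $C$ depends only on $d$. In particular, it does not depend on the ratios $\rho_k$.*

Put $t_k=2^kT$ and $\Lambda_k=\alpha_kt_k$. For $k\ge1$, $\Lambda_k$ is a constant multiple of $T2^kk^{-14}$. By Lemma 4 we can fix $T\ge1$, independently of the ratios, so that for all $k\ge1$

$$\Delta_j(t)\le\Lambda_k\quad(j\le k+2,\ t\le t_{k+1}),\qquad\alpha_ke^{\Lambda_k}\ge10^4\,200^kT. \tag{8}$$

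In particular $\Lambda_k\ge k$. Throughout, times are restricted to $[0,t_{\max})$.

The identity $\sigma(z)/h(z)=1+e^z$ gives

$$-(1+e^{z_{k+1}})\le V_k\le1+e^{z_k}. \tag{9}$$

**Starting the chain.** Choose

$$\rho_0=\tfrac12\sigma(-\Lambda_1-4\alpha_0t_2).$$

Whenever $z_0<0$, (9) gives $u_0'\le4\alpha_0$. By (7) and (8), $z_0\ge-\Lambda_1-4\alpha_0t_2$ on $[0,t_2]$. On that interval $\sigma(z_0)\ge2\rho_0$, so

$$V_0\ge\frac{\sigma(z_0)-\rho_0}{\sigma(z_0)+\rho_0}\ge\frac13.$$

Therefore

$$u_0'\ge0\ \text{ on }[0,t_2],\qquad u_0\ge U_0:=\alpha_0T/3\ \text{ on }[t_0,t_2]. \tag{10}$$

**Target values.** For $k\ge1$, define

$$M_k=qU_{k-1}-2\Lambda_k,\qquad U_k=qU_{k-1}-208\,\alpha_14^kT.$$

We will show that $u_k$ reaches $M_k$ and then remains above $U_k$ long enough to drive the next level. Since $208\sum_{k\ge1}(4/50)^k<19$ and $\alpha_1\le\alpha_0/256$,

$$\tfrac14\alpha_0Tq^k\le U_k\le M_k\le Tq^k\qquad(k\ge1). \tag{11}$$

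The next lemma shows that a transfer cannot be reversed quickly.

**Lemma 6 (Bounded backward motion).** *Suppose $\rho_k\le1-2^{-k}$ for all $k\ge1$. Then for all $k\ge1$,*

$$\int_0^{t_{k+1}}(u_k')_-\le206\,\alpha_14^kT, \tag{12}$$

$$\int_0^{t_k}1\{z_{k+2}<0\}\,(u_{k+1}')_+\le5\Lambda_k. \tag{13}$$

*Proof.* Fix $j\ge1$, $b\ge0$ and $t\le t_{j+1}$. The function $\min(z_j,b)$ has derivative $1\{z_j<b\}z_j'$ almost everywhere. Its net increase over $[0,t]$ is at most $b+|\delta_j(0)|$. By (7),

$$z_j'=\big[q(u_{j-1}')_++(u_j')_-\big]-\big[q(u_{j-1}')_-+(u_j')_+\big]+\delta_j'.$$

On $\{z_j<b\}$, (9) gives

$$(u_j')_+\le2\alpha_j(1+e^b),\qquad(u_{j-1}')_-\le2\alpha_{j-1}(1+e^b).$$

For $j=1$, the second quantity is zero by (10). Integrating, we obtain

$$\int_0^t1\{z_j<b\}\big[q(u_{j-1}')_++(u_j')_-\big]\le b+\Delta_j(t)+102\,\alpha_{\max(j-1,1)}(1+e^b)\,t. \tag{14}$$

If $u_k'<0$, then $\sigma(z_k)<\rho_k\le1-2^{-k}$, so $z_k<\log(2^k-1)$. Apply (14) with $j=k$, this value of $b$, and $t=t_{k+1}$. The right side is at most $2\Lambda_k+204\,\alpha_14^kT$, which proves (12).

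For (13), take $j=k+2$, $b=0$ and $t=t_k$. The right side is at most $205\Lambda_k$. Divide by $q=50$. ∎

By (11) and (12), the distance from $u_k$ to its target satisfies

$$M_k-u_k(t)\le20\cdot50^kT\qquad(t\le t_{k+1}). \tag{15}$$

#### 5.3.3 Proof of Theorem 2

For $k\ge1$ choose $\rho_k=1-\varepsilon_k$, where $\varepsilon_k=2^{-k}$.

**Lemma 5 (No explosion).** *For this choice, $t_{\max}=\infty$.*

We prove by induction that

$$u_k\ge U_k\quad\text{on }[t_k,t_{k+1}]. \tag{16}$$

The case $k=0$ is (10). Let $k\ge1$ and assume $u_{k-1}\ge U_{k-1}$ on $J=[t_{k-1},t_k]$. It suffices to show that $u_k\ge M_k$ at some time in $J$. Indeed, $M_k-U_k\ge206\,\alpha_14^kT$, so (12) then gives (16).

Suppose instead that $u_k<M_k$ throughout $J$. Abbreviate $\Lambda=\Lambda_k$ and $z=z_{k+1}$.

*Step 1: the link moves forward.* By (7) and (8), $z_k\ge\Lambda$ on $J$. Hence

$$h(z_k)\le1-\sigma(z_k)\le e^{-\Lambda}\le\varepsilon_k/2.$$

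The numerator of $V_k$ is therefore at least $\varepsilon_k/2+\rho_k(1-\sigma(z))$, and its denominator is at most this same quantity. Also $h(z_k)\le h(\Lambda)$. Thus on $J$,

$$V_k\ge1,\qquad V_k\ge\frac{\varepsilon_k}{4\max\{h(\Lambda),h(z)\}}. \tag{17}$$

*Step 2: $|z|$ is rarely large.* When $|z|\ge\Lambda$, (17) gives $u_k'\ge\alpha_k\varepsilon_ke^\Lambda/4$. Since $u_k$ increases on $J$, (15) and (8) bound the total duration of such times by

$$\frac{80\cdot100^kT}{\alpha_ke^\Lambda}\le\frac{t_k}4.$$

The interval $J$ has length $t_k/2$. So $J_0=\{t\in J:|z|<\Lambda\}$ has measure at least $t_k/4$.

*Step 3: $z$ rises on $J_0$.* Bounding $\sigma(z)$ by one in the numerator of $V_{k+1}$ gives

$$V_{k+1}\le\frac{\varepsilon_{k+1}+\rho_{k+1}(1-\sigma(z_{k+2}))}{h(z)+\rho_{k+1}h(z_{k+2})}\le\frac{\varepsilon_{k+1}}{h(z)}+\frac1{\sigma(z_{k+2})}.$$

At times in $J_0$ with $z_{k+2}\ge0$, this and (17) give $V_{k+1}\le2V_k+2\le4V_k$. At those times $u_{k+1}'\le8\alpha_kV_k$. By (7), at all times in $J_0$,

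$$z'\ge42\,\alpha_k-1\{z_{k+2}<0\}(u_{k+1}')_+-|\delta_{k+1}'|.$$

Integrate over $J_0$ and use (13) and (8):

$$\int_{J_0}z'\ge\tfrac{42}{4}\Lambda-5\Lambda-\Lambda>2\Lambda.$$

The left side is the net change over $J$ of $z$ clipped to $[-\Lambda,\Lambda]$, so it is at most $2\Lambda$. This contradiction proves (16).

*Step 4: the risk.* Let $t\in[t_k,t_{k+1}]$. The leaf values are bounded on $[0,t]$, so $\sup_j|u_j(t)|<\infty$. Equation (7) therefore telescopes:

$$\sum_{j>k}q^{-j}z_j=q^{-k}u_k+\sum_{j>k}q^{-j}\delta_j\ge\frac{\alpha_0T}4-\alpha_1T\sum_{j\ge1}(2/q)^j\ge\frac{\alpha_0T}5.$$

Here we used (16), (11) and $|\delta_j(t)|\le\Lambda_j$.

Since $\prod_{l\ge1}(1-2^{-l})>1/4$, we have $\varphi_j\ge\varphi_0\rho_0q^{-j}/4$. Chain points have zero Bayes loss, so

$$R(F_t)-R^*\ge\sum_{j>k}q\varphi_j(z_j)_+\ge\frac{q\varphi_0\rho_0\alpha_0T}{20}>0.$$

This bound holds for all $t\ge T$. Lemma 3(d) completes the proof. ∎

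#### 5.3.4 Proof of Theorem 3

Keep $T$ and $\rho_0$, and choose $\rho_k=e^{-\Lambda_k}$ for $k\ge1$. Lemma 6 and (15) still apply. Suppose $t_{\max}>T+1$, and put $v_k=T+1-2^{-k}$. We claim that $u_k\ge U_k$ on $[v_k,T+1]$.

For $k=0$ this is (10). Assume it for $k-1$. At any time in $[v_{k-1},T+1]$ with $u_k\le M_k$, we have $z_k\ge\Lambda_k$. Then

$$V_k\ge\frac{1-2e^{-\Lambda_k}}{2e^{-\Lambda_k}}\ge\frac{e^{\Lambda_k}}4.$$

By (15) and (8), $u_k$ reaches $M_k$ within time $80\cdot50^kT/(\alpha_ke^{\Lambda_k})\le2^{-k}$. It cannot fall below $M_k$ again before $T+1$, since its derivative is positive there. This proves the claim.

By (11), $u_k(T+1)\to\infty$. But $F_t$ is uniformly bounded on $[0,T+1]$, so the $V_k$, and hence the $u_k$, are uniformly bounded there. This is a contradiction, so $t_{\max}\le T+1$. ∎

## 6 Conclusion and Discussion

Part (i) of the Dombry–Duchamps conjecture holds and part (ii) fails. Softmax split selection changes the kernel by a bounded factor, which is compatible with convergence. Newton denominators can change it by an unbounded factor, which can prevent convergence or cause explosion. The ridge term in Corollary 3 is added to an average of second derivatives. In an implementation that sums over observations, it corresponds to a penalty proportional to $n$.

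The counterexample has limits. Its features are discrete and its risk gap is small. It concerns the cross-entropy of the population flow, and we make no claim about misclassification error or about arbitrary stopping rules on finite samples. Two special cases of part (ii) remain undecided: the exponential loss, and cross-entropy with stumps. Our results also do not cover hard split selection, $\beta=\infty$.

## Appendix A: General flow

### A.1 Proof of Lemma 1

Every leaf indicator lies in $L^2_d$, so $\mathcal M\subset L^2_d$. Suppose $f$ is orthogonal to $\mathcal M$. Then $\mathbb Ef(X)=0$ and $\langle f,1_A\rangle=0$ for $\pi$-almost every $A$.

Fix a nonempty set $I$ of at most $d$ coordinates. With positive probability, the path to the leftmost leaf uses exactly the coordinates in $I$. That leaf is then $\{x_I\le u\}$, where $u$ has a positive density on $(0,1)^I$. Hence $\mathbb E[f(X)1\{X_I\le u\}]=0$ for almost every $u$, and by right continuity for every $u\in[0,1)^I$.

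Entries of $u$ equal to one are covered by passing to a subset of $I$. So $\mathbb E[f(X)\mid X_I]=0$ for all such $I$, and $f$ is orthogonal to $L^2_d$. ∎

### A.2 Proof of Lemma 2

By Cauchy–Schwarz, every score lies in $[0,\|g_t\|^2]$. Let $D$ be any upper bound on the scores. At a given node, the density of the selected split relative to a uniform proposal is

$$\mathbb E\,\frac{Ke^{\beta D_1}}{e^{\beta D_1}+\dots+e^{\beta D_K}}\in[e^{-\beta D},e^{\beta D}].$$

Here $D_1$ is the score of that split and $D_2,\dots,D_K$ are the scores of independent proposals. Multiplying over the $2^d-1$ nodes bounds $w_t$.

The formula for $F_t$ is (1) integrated over time. Finally,

$$\frac d{dt}R(F_t)=\langle g_t,F_t'\rangle=\int c_t'G_t\,d\pi=-\mathcal E_t.\qquad∎$$

## Appendix B: The cross-entropy example

### B.1 Proof of Lemma 3

**(a)** Suppose a leaf contains $e_{k,i}$, no anchor, and no guard of level at most $k+1$. To exclude the $d-2$ twins of $e_{k,i}$, its path must cut every key coordinate. At most two cuts remain.

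The leaf is a product of intervals, and each key interval contains $1$. If every chain interval contained $0$ or $1$, the leaf would contain an anchor. So the two remaining cuts restrict a single chain coordinate to an interval containing neither $0$ nor $1$. The other chain coordinates are unrestricted.

The restricted coordinate is nonzero at $e_{k,i}$. It is therefore some $j(l,i')$ with $l\in\{k-1,k\}$, and the interval contains $x_l$. The interval cannot contain $x_l\pm\gamma_l$, because the leaf would then contain a separator of level $l$.

The only atoms whose coordinate lies in the interval are thus the points of $S_{l,i'}$ and their twins. The twins are excluded by assumption. The points of $S_{l,i'}$ are all included, since their keys equal $1$.

**(b)** By the proof of (a), up to a null set, a leaf has trace $S_{k,i}$ exactly when its path does the following.

- It cuts each key once, above $x_k$, and goes right.
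- It restricts coordinate $j(k,i)$ to $(u,u']$ with $x_k-\gamma_k<u<x_k<u'<x_k+\gamma_k$.

There are $d!/2$ orders of the coordinates, and either endpoint may be cut first. The $\pi$-measure of these leaves is therefore

$$\frac{d!}{2p^d}(1-x_k)^{d-2}\int_{x_k-\gamma_k}^{x_k}\int_{x_k}^{x_k+\gamma_k}\left(\frac1{u'}+\frac1{1-u}\right)du'\,du.$$

All positions equal $\frac12+O(s)$. So this is $\kappa_0\gamma_k^2(1+O(s))$ uniformly in $k$, with $\kappa_0$ depending only on $d$. Choose $s$ so that the last factor lies in $[0.9,1.1]$. Since $|\log w_t|\le1/10$, the claim holds with $\kappa=3\kappa_0/4$.

**(c)** A separator is the only atom with its particular value in its nonzero chain coordinate. A twin shares the value of its modified key only with its $q-1$ symmetric copies. Call the relevant value $v$.

Consider the event that all $d$ cuts on the guard's path use that coordinate, that the first falls in $(v-\gamma_k,v)$, and that the second falls in $(v,v+\gamma_k)$. It has probability at least $p^{-d}\gamma_k^2$ and gives the required trace.

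**(d)** Fix $i'\ne i$. Among the atoms, $e_{k,i}$ is characterized by three conditions: all keys equal $1$, coordinate $j(k,i')$ equals $0$, and coordinate $j(k,i)$ equals $x_k$.

On the atoms, its indicator is therefore a difference of two leaf indicators. Both leaves cut each key in $(0.9,1)$ and go right, and both cut $j(k,i')$ in $(0,\frac12)$ and go left. Both go right on $j(k,i)$, one from a cut in $(x_k-\gamma_k,x_k)$ and the other from a cut in $(x_k,x_k+\gamma_k)$.

Each of these two families has positive $\pi$-measure and a constant trace. So some tree mixture equals the indicator of $e_{k,i}$ on the atoms.

Hence, for each $N$, there is a mixture equal to $Ny_k$ on the chain points of levels $k\le N$ and to zero on all other atoms. Its excess risk is at most $e^{-N}+\log2\sum_{k>N}q\varphi_k$, which tends to zero. ∎

### B.2 Proof of Lemma 4

Constants here depend only on $d$. At an anchor or guard $x$, the conditional loss is at least $|F_t(x)|/2$. Since $R(F_t)\le\log2$,

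$$|F_t(x)|\le2/P(\{x\}). \tag{18}$$

In particular, $h(F_t)$ is bounded below on the anchors.

Let $x$ be a guard of level $l$. By symmetry, $F_t$ is constant on the traces in Lemma 3(c). The identity $(\sigma-\frac12)^2=\frac14-h$ and equation (2) give

$$\mathcal E_t\ge\tfrac12p^{-d}\gamma_l^2\,P(\{x\})\left(\frac1{4h(F_t(x))}-1\right).$$

By (6),

$$\int_0^t\frac{dv}{h(F_v(x))}\le4t+C(l+1)^{16}.$$

Define

$$\Gamma_k(t)=\sum_x\frac1{P(\{x\})\,h(F_t(x))},$$

where the sum runs over the anchors and the guards of level at most $k+1$. Then $\int_0^t\Gamma_k\le C(k+1)^{19}(1+t)$.

By Lemma 3(a), every leaf that contributes to $\delta_k'$ has $1/H_t(A)\le\Gamma_k(t)$. Also $\int w_t1_A(e_{k,1})\,d\pi=1$. Cauchy–Schwarz over the leaves gives

$$|\delta_k'|\le\sqrt{\mathcal E_t\,\Gamma_k(t)}.$$

Apply Cauchy–Schwarz over time and use (6). Finally $|\delta_k(0)|=|F_0|\le\log3$, because $P(Y=1)\in[\frac14,\frac34]$. ∎

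### B.3 Proof of Lemma 5

Suppose $\tau=t_{\max}<\infty$. We show that $F_t$ is bounded on the atoms, uniformly over $t<\tau$. The leaf values are then uniformly bounded, which is a contradiction.

*Leaves without an anchor are rare.* By (18), every leaf containing an anchor has absolute value at most a constant $C_0$. An atom $x$ of level $k$ lies within sup-distance $\zeta=C(k+1)^{-6}$ of an anchor.

A uniform cut of a side of length $\ell$ separates these two points with probability at most $\min(1,\zeta/\ell)\le\sqrt{\zeta/\ell}$. Along the path of $x$, each side length is at least a product of at most $d$ independent variables $\min(U,1-U)$, with $U$ uniform. This product has a finite moment of order $-1/2$. So the leaves that contain $x$ and no anchor have $\pi$-measure at most $C(k+1)^{-3}$.

*Guards.* A leaf containing a guard $x$ of level $k$ has $|G_t|\le1$ and $H_t\ge P(\{x\})h(F_t(x))$. Hence

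$$|F_t'(x)|\le C_0+\frac{C}{(k+1)\,h(F_t(x))}.$$

Put $B=|F_0|+C_0\tau+1$. If $k+1>C\tau/h(B)$, then $|F_t(x)|$ cannot reach $B$ before time $\tau$. The finitely many remaining guards are bounded by (18). So all guards satisfy $|F_t(x)|\le B_1$ for some $B_1$.

*Chain points.* Lemma 3(a) now gives

$$|\delta_k'|\le C_0+\frac{C(k+1)^{-3}(k+2)^2}{h(B_1)}.$$

Thus $|\delta_k|\le B_2$ for some $B_2$, uniformly in $k$ and $t<\tau$.

For $k\ge1$ we have $\rho_k\ge1/2$, so $|V_k|\le2/h(z_{k+1})$. Choose $k_0\ge1$ with

$$4\alpha_{k_0}\tau\le\tfrac12h(q+1+B_2).$$

The function $\sup_{k\ge k_0}|u_k(t)|$ starts at zero. It is continuous on $[0,\tau)$ because the leaf values are locally bounded in time. While it is at most one, (7) gives $|z_{k+1}|\le q+1+B_2$ for all $k\ge k_0$, and integrating $u_k'$ shows that it is at most $1/2$. So it never reaches one.

For each of the finitely many $k\le k_0$, the risk bound gives $\log(1+e^{z_k})\le(\log2)/\varphi_k$. By (9), the functions $u_k$ with $k<k_0$ are bounded on $[0,\tau)$.

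All the $u_k$ and $\delta_k$ are now uniformly bounded, and by (7) so are all the $z_k$. ∎
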